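# Spectral gap of the Metropolis-Hastings chain from the gap of a reversible proposal and the probability of rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Metropolis-Hastings chain whose proposal is reversible with respect to a probability measure equivalent to the target, and has right spectral gap $\gamma$. We show that if the probability of rejection never exceeds $r^*<\gamma$, then the right spectral gap of the chain is at least $\gamma(\gamma-r^*)/(\gamma+r^*)$. No compactness, drift condition or bound on the target density is needed. Among bounds of the form $\gamma F(r^*/\gamma)$, this one is optimal within a factor $5/4$, and asymptotically exact as $r^*/\gamma$ tends to $0$ or $1$. It follows from a theorem that transfers quadratic form inequalities from "proposal plus rejection probability" to the Metropolis-Hastings operator. We also prove a sharp analogue for Barker's rule. For proposals that have an invariant law equivalent to the target but are not reversible, the threshold $\gamma$ drops to exactly $\gamma/2$.

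AMS Classification: 60J22, 65C40, 47A10.

Keywords: Metropolis-Hastings algorithm, spectral gap, probability of rejection, Barker's algorithm, delayed acceptance.

## 1 Introduction.

Atchadé & Perron (2002) write the Metropolis-Hastings (MH) operator as $K=M_r+U$, where $M_r$ is multiplication by the probability of rejection $r$. They prove that a Harris ergodic chain with compact $U$ has a spectral gap if and only if $r^*=\operatorname{ess\,sup}r<1$. For the Independent Metropolis-Hastings (IMH) algorithm they obtain much more: as conjectured by Liu (1996), the spectrum on centered functions lies in the essential range of $r$, so the gap is at least $1-r^*$. For other proposals their argument gives no number, because it does not locate the discrete spectrum.

We ask what replaces $1-r^*$ when the proposal is itself a Markov chain. Suppose that the proposal $Q$ is reversible with respect to a probability measure $\mu$ and has gap $\gamma$, and that the target is $\pi=w\mu$ with $w>0$. Throughout, *gap* means the distance from $1$ to the spectrum on centered functions. This setting includes the IMH algorithm, where $\gamma=1$, Gaussian autoregressive proposals, and the delayed acceptance algorithm of Christen & Fox (2005). Do the two numbers $\gamma$ and $r^*$ control the gap of the MH chain, whatever the target? We prove in Theorem 2.2 that if $r^*<\gamma$, then

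$$\operatorname{gap}(K)\ \ge\ \gamma\,\frac{\gamma-r^*}{\gamma+\bar r}\ \ge\ \gamma\,\frac{\gamma-r^*}{\gamma+r^*},\tag{1}$$

where $\bar r=\pi(r)$ is the stationary rejection rate.

The earlier comparisons of $K$ with $Q$ that we know of restrict the weight $w$. The argument of Holley & Stroock (1987) gives $\operatorname{gap}(K)\ge\gamma\inf w/\sup w$; see Madras & Piccioni (1999), Vollmer (2015) and Kim & Rao (2026, Theorem 1). Kim & Rao (2026, Theorem 2) remove the lower bound on $w$. They keep the upper bound and add a drift condition and two tail conditions. Their theorem allows $r^*\ge\gamma$, so it is not contained in ours. The bounds of Andrieu et al. (2024) also involve $r^*$, but they start from an isoperimetric inequality for the target.

The closest result to (1) concerns a target obtained by conditioning $\mu$ on a set. In that case $\operatorname{gap}(K)\ge\gamma-r^*$ (Kim & Rao (2026, Lemma 2), after Rudolf & Sprungk (2018)). Together with the IMH case, this suggests that $\gamma-r^*$ is a lower bound in general. It is not. We show that this guess can fail by a factor arbitrarily close to $2$, and by (1) it never fails by more.

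Our method is to study $M_r+Q$ on $L^2(\mu)$ in place of $M_r+U$ on $L^2(\pi)$. The second operator is an average of restrictions of the first to the level sets of $w$, a representation that Rudolf & Ullrich (2013) used to prove positivity. The main step here is a formula that inverts this averaging and has only one positive term. That term vanishes, after subtracting a multiple of the variance, when the formula is applied to the slowest eigenfunction of the chain. The eigenfunction exists because $U$ is compact for the IMH algorithm, even if it is not compact for the chain under study.

In section 2, we prove the comparison theorem and deduce (1). In section 3, we show how close (1) is to being optimal and what remains without reversibility. Section 4 treats Barker's rule, which gives a bound suited to proposals with small steps, and presents examples.

## 2 Spectral gap for a reversible proposal.

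Let $\mu$ and $\pi$ be equivalent probability measures on a measurable space $\mathcal S$, and fix a version of $w=d\pi/d\mu$ with $0<w<\infty$. Write $L^2_0$ for the centered functions in $L^2$, and assume that this space is not $\{0\}$. Except in Proposition 3.1, the proposal kernel $Q$ is $\mu$-reversible, which means that
$$\nu(dx,dy)=\mu(dx)Q(x,dy)$$
is symmetric. The MH algorithm then takes the following form.

**Algorithm 2.1.** *Given $X_i=x$, draw $y$ from $Q(x,\cdot)$. Set $X_{i+1}=y$ with probability $\min(1,w(y)/w(x))$, and $X_{i+1}=x$ otherwise.*

The probability of rejection is $r(x)=\int(1-w(y)/w(x))_+\,Q(x,dy)$. Let $K$ be the operator of the chain on $L^2(\pi)$. Its Dirichlet form is
$$\mathcal E(f)=\langle f,(I-K)f\rangle_\pi=\mu\big((1-r)wf^2\big)-\iint \big(w(x)\wedge w(y)\big)f(x)f(y)\,\nu(dx,dy).\tag{2}$$
The double integral converges absolutely for $f\in L^2(\pi)$, since its integrand is at most $\frac12\{w(x)f(x)^2+w(y)f(y)^2\}$ in absolute value. We compare $\mathcal E$ with the following bounded form on $L^2(\mu)$:
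$$\mathcal D(h)=\langle h,(I-Q-M_r)h\rangle_\mu=\mu\big((1-r)h^2\big)-\iint h(x)h(y)\,\nu(dx,dy).\tag{3}$$

Let $K_0$ and $Q_0$ be the restrictions of $K$ and $Q$ to $L^2_0(\pi)$ and $L^2_0(\mu)$, and set
$$\operatorname{gap}(K)=1-\sup\sigma(K_0),\qquad \gamma=1-\sup\sigma(Q_0).$$
We also need the Gini index of the weight,
$$G=\int_0^\infty\mu(w>t)\,\mu(w\le t)\,dt\ \le\ \mu(w)=1.$$

The first lemma is the level set representation.

**Lemma 2.1.** *For $f\in L^2(\pi)$,*
$$\mathcal E(f)=\int_0^\infty\mathcal D\big(f1_{\{w>t\}}\big)\,dt,\qquad \int_0^\infty\mu\big(f1_{\{w>t\}}\big)^2\,dt=\langle f,U_\mu f\rangle_\pi,\tag{4}$$
*where $U_\mu$ is a Hilbert-Schmidt operator on $L^2(\pi)$. Moreover $\gamma G\le\bar r$.*

*Proof.* Both identities follow from Fubini's theorem and
$$\int_0^\infty1_{\{w(x)>t\}}1_{\{w(y)>t\}}\,dt=w(x)\wedge w(y).$$
The kernel of $U_\mu$ with respect to $\pi$ is $1/(w(x)\vee w(y))$, whose square has integral at most $1$ under $\pi\otimes\pi$. This is the IMH case of Lemma 2.1 of Atchadé & Perron (2002). Finally,
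$$\bar r=\iint(w(x)-w(y))_+\,\nu(dx,dy)=\int_0^\infty\big\langle 1_{\{w>t\}},(I-Q)1_{\{w>t\}}\big\rangle_\mu\,dt\ \ge\ \gamma G.\qquad\square$$

The next lemma recovers $\mathcal D$ from $\mathcal E$. For a bounded quadratic form $\mathcal A$ on $L^2(\pi)$, define
$$\mathcal A^\sharp(f)=\mathcal A(f)-\int_0^1\mathcal A\big(f1_{\{w\le t\}}\big)\,dt-\int_1^\infty\mathcal A\big(f1_{\{w>t\}}\big)\,\frac{dt}{t^2}.\tag{5}$$

**Lemma 2.2.** *Let $f\in L^2(\pi)$ and $h=(w\wedge1)f$. Then $h\in L^2(\mu)$ and $\mathcal E^\sharp(f)=\mathcal D(h)$. If in addition $\mu(h)=0$, then*
$$\mu(h^2)\ \le\ \operatorname{Var}_\pi^\sharp(f)\ \le\ (1+G)\,\mu(h^2).$$

*Proof.* Write $\phi=w\wedge1$. Since $\phi^2\le w$, we have $h\in L^2(\mu)$. Set
$$k(x,y)=1-\int_0^1 1_{\{w(x)\le t\}}1_{\{w(y)\le t\}}\,dt-\int_1^\infty1_{\{w(x)>t\}}1_{\{w(y)>t\}}\,\frac{dt}{t^2}.$$
This equals $w(x)\vee w(y)$ if both weights are at most $1$. It equals $1/(w(x)\wedge w(y))$ if both exceed $1$, and it equals $1$ otherwise. In all three cases,
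$$k(x,y)=\frac{\phi(x)\phi(y)}{w(x)\wedge w(y)}.$$
By Fubini's theorem, the operation (5) multiplies the integrand of the single integral in (2) by $k(x,x)$, and that of the double integral by $k(x,y)$. The result is (3).

Applied to $\operatorname{Var}_\pi(f)=\mu(wf^2)-\iint w(x)w(y)f(x)f(y)\,\mu(dx)\mu(dy)$, the same computation gives
$$\operatorname{Var}_\pi^\sharp(f)=\mu(h^2)-\iint\big(w(x)\vee w(y)\big)h(x)h(y)\,\mu(dx)\mu(dy).$$
Write $w(x)\vee w(y)=w(x)+w(y)-w(x)\wedge w(y)$. The function $h$ is integrable under both $\mu$ and $\pi$, and the first two terms contribute $2\mu(h)\pi(h)=0$ to the integral. Hence
$$\operatorname{Var}_\pi^\sharp(f)=\mu(h^2)+\int_0^\infty\mu\big(h1_{\{w>t\}}\big)^2\,dt.$$
As $h$ is centered, the Cauchy-Schwarz inequality bounds the last integrand by $\mu(h^2)\,\mu(w>t)\,\mu(w\le t)$. $\square$

We use Weyl's theorem in the following standard variational form.

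**Lemma 2.3.** *Let $\mathcal A$ be a bounded quadratic form on $L^2_0(\pi)$, and let $g$ be its infimum on the unit sphere. Suppose that $\mathcal A(f)\ge g'\pi(f^2)-\langle f,Tf\rangle_\pi$ on $L^2_0(\pi)$, for some $g'>g$ and some compact operator $T$ on $L^2(\pi)$. Then $\mathcal A(f)=g\,\pi(f^2)$ for some nonzero $f\in L^2_0(\pi)$.*

*Proof.* Take unit vectors $f_n$ that converge weakly to some $f$ and satisfy $\mathcal A(f_n)\to g$. By compactness, $\langle f,Tf\rangle_\pi\ge g'-g>0$, so $f\ne0$. The form $\mathcal A-g\|\cdot\|^2$ is nonnegative, hence weakly lower semicontinuous, so it vanishes at $f$. $\square$

We can now state the comparison theorem.

**Theorem 2.1.** *Let $Q_1$ and $Q_2$ be $\mu$-reversible proposals for the same target $\pi$, with forms $\mathcal E_i$ and $\mathcal D_i$ given by (2) and (3). Let $c\ge0$ and $\kappa\ge0$. If*
$$\mathcal D_1(h)\ \ge\ c\,\mathcal D_2(h)+\kappa\,\mu(h^2)\qquad\text{for all }h\in L^2_0(\mu),$$
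*then*
$$\mathcal E_1(f)\ \ge\ c\,\mathcal E_2(f)+\frac{\kappa}{1+G}\operatorname{Var}_\pi(f)\qquad\text{for all }f\in L^2(\pi).$$

*Proof.* In this proof, write $\mathcal E=\mathcal E_1-c\mathcal E_2$ and $\mathcal D=\mathcal D_1-c\mathcal D_2$. By linearity, (4) and Lemma 2.2 hold for this pair. Adding a constant to $f$ does not change $\mathcal E(f)$. Let $g$ be the infimum of $\mathcal E$ on the unit sphere of $L^2_0(\pi)$, and suppose for a contradiction that $g<\kappa/(1+G)$.

We first show that the infimum is attained. Choose $g'\in(g,\kappa)$. If $h=h_0+m$ with $h_0\in L^2_0(\mu)$ and $m$ constant, then
$$\mathcal D(h)\ge\kappa\|h_0\|^2-2\|\mathcal D\|\,|m|\,\|h_0\|-\|\mathcal D\|m^2.$$
Since $g'<\kappa$, there is therefore a finite $C$ such that
$$\mathcal D(h)\ \ge\ g'\mu(h^2)-C\mu(h)^2\qquad\text{for all }h\in L^2(\mu).\tag{6}$$
Apply (6) to $f1_{\{w>t\}}$ and integrate over $t$. By (4),
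$$\mathcal E(f)\ \ge\ g'\pi(f^2)-C\langle f,U_\mu f\rangle_\pi .$$
Lemma 2.3 now provides a nonconstant $f$ at which the form
$$\mathcal T=\mathcal E-g\operatorname{Var}_\pi$$
vanishes. By the definition of $g$, this form is nonnegative on all of $L^2(\pi)$.

Add a constant to $f$ so that $h=(w\wedge1)f$ has $\mu(h)=0$. We still have $\mathcal T(f)=0$, and $h\neq0$ because $f$ is not constant. In the expression (5) for $\mathcal T^\sharp(f)$, the first term is zero and both integrals are nonnegative. Thus $\mathcal T^\sharp(f)\le0$, and Lemma 2.2 gives
$$\kappa\,\mu(h^2)\ \le\ \mathcal D(h)=\mathcal E^\sharp(f)\ \le\ g\operatorname{Var}^\sharp_\pi(f).$$
Since $0<\operatorname{Var}_\pi^\sharp(f)\le(1+G)\mu(h^2)$, we obtain first $g\ge0$ and then $g\ge\kappa/(1+G)$. This is a contradiction. $\square$

**Theorem 2.2.** *Suppose that $Q$ is $\mu$-reversible and $r^*<\gamma$. Then*
$$\operatorname{gap}(K)\ \ge\ \frac{\gamma-r^*}{1+G}\ \ge\ \gamma\,\frac{\gamma-r^*}{\gamma+\bar r}\ \ge\ \frac{\gamma-r^*}{2}.$$
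*If moreover $\|Q_0\|+r^*<1$, then the chain is geometrically ergodic in $L^2(\pi)$, with*
$$\|K_0\|\le\tfrac12\big(1+\|Q_0\|+r^*\big).$$

*Proof.* On $L^2_0(\mu)$ we have $\mathcal D(h)\ge(\gamma-r^*)\mu(h^2)$. Apply Theorem 2.1 with $c=0$, and use $\gamma G\le\bar r\le r^*<\gamma$.

For the second statement, the inequality $\gamma\ge1-\|Q_0\|$ gives the required bound on $\sup\sigma(K_0)$. We also have $\mathcal D(h)\le(1+\|Q_0\|)\mu(h^2)$ on $L^2(\mu)$. By (4), $\mathcal E(f)\le(1+\|Q_0\|)\pi(f^2)$, so $\inf\sigma(K_0)\ge-\|Q_0\|$. $\square$

**Remark 2.1.**

1. Take $c=1$ and $\kappa=0$ in Theorem 2.1. If $Q_1+M_{r_1}\le Q_2+M_{r_2}$ as forms on $L^2_0(\mu)$, then $K_1\le K_2$ on $L^2(\pi)$. Peskun (1973) and Tierney (1998) reach this operator inequality by assuming that one kernel dominates the other off the diagonal. Here no pointwise domination is required.

2. Take $Q_2(x,\cdot)=\mu$. Then $\mathcal D_2(h)=\mu((1-r_2)h^2)$ on $L^2_0(\mu)$, and $1-r_2\le\min(1,1/w)$. Hence, if $\gamma-r\ge c\min(1,1/w)$ almost everywhere, the Dirichlet form of the MH chain is at least $c$ times that of the IMH chain. This can apply in the critical case $r^*=\gamma$.

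## 3 Sharpness of the bound.

Making $Q$ lazy multiplies $\gamma$, $r^*$ and $\operatorname{gap}(K)$ by the same factor, so we work with ratios. For $s>0$, let $F(s)$ be the infimum of $\operatorname{gap}(K)/\gamma$ over all $(\mathcal S,\mu,Q,\pi)$ as in section 2 with $\gamma>0$ and $r^*\le s\gamma$.

**Theorem 3.1.** *We have $F(s)=0$ for $s\ge1$. For $0<s<1$, let $\theta\in(0,1)$ be the solution of $\theta/(1-\theta+\theta^2)=\sqrt s$. Then*
$$\frac{1-s}{1+s}\ \le\ F(s)\ \le\ \frac{1-s}{1+\theta^2}\ \le\ \frac54\cdot\frac{1-s}{1+s}.\tag{7}$$
*In particular, $F(s)=1-2s+O(s^{3/2})$ as $s\to0$, and $F(s)\sim(1-s)/2$ as $s\to1$.*

*Proof.* An IMH chain with essentially unbounded $w$ has $r^*=\gamma=1$. Its gap is zero, as the test functions $1_{\{w>t\}}$ and the bound $1-r\le1/w$ show. This settles $s\ge1$. The first inequality in (7) is Theorem 2.2.

For the second inequality, put $d=1-\theta+\theta^2$, so that $s=\theta^2/d^2$. The map $\theta\mapsto\theta/d$ increases from $0$ to $1$ on $[0,1]$. Let $0<\delta<1$. On $\mathcal S=\{1,2,3\}$, define masses and symmetric conductances by
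$$m_1=\frac{\theta^2}{d},\qquad m_2=\frac{1-\theta}{d},\qquad m_3=\delta,$$
$$c_{12}=\frac{\theta^2(1-\theta)^2}{d^3},\qquad c_{13}=\frac{\theta^4}{d^3},\qquad c_{23}=\frac{\theta^3(1-\theta)}{d^3}.$$
Note that $m_1+m_2=1$. Take $\mu\propto m$ and $w\propto(\delta,1,\delta^2)$. Set $Q(i,j)=\varepsilon c_{ij}/m_i$ for $i\ne j$, with $\varepsilon>0$ small enough that the diagonal entries can be chosen to make $Q$ a Markov kernel.

We estimate the three quantities in turn. First, $r^*\le\varepsilon s$, because
$$r(1)\le\frac{\varepsilon c_{13}}{m_1}=\varepsilon s,\qquad r(2)\le\frac{\varepsilon(c_{12}+c_{23})}{m_2}=\varepsilon s,\qquad r(3)=0.$$

Next, for a function $h$ put $h_*=\theta h_1+(1-\theta)h_2$. Completing the square in $h_3$ gives
$$\sum_{i<j}c_{ij}(h_i-h_j)^2=m_1m_2(h_1-h_2)^2+\frac{\theta^3}{d^3}(h_3-h_*)^2.$$
With $z=m_1h_1+m_2h_2$, we also have
$$\sum_im_i(h_i-z)^2\le(m_1m_2+2\delta)(h_1-h_2)^2+2\delta(h_3-h_*)^2.$$
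Therefore $\gamma\ge\varepsilon(1-O(\delta))$ as $\delta\to0$ with $\theta$ fixed.

Finally, the test function $1_{\{1\}}$ gives
$$\operatorname{gap}(K)\le\frac{\varepsilon(c_{12}+\delta c_{13})}{m_1(1-\pi(1))}=\varepsilon\Big(\frac{(1-\theta)^2}{d^2}+O(\delta)\Big).$$

Carry out this construction with any $\theta'<\theta$ in place of $\theta$. Then $r^*\le s\gamma$ for small $\delta$. Letting $\delta\to0$ and then $\theta'\to\theta$, we obtain
$$F(s)\le\frac{(1-\theta)^2}{d^2}=\frac{1-s}{1+\theta^2},$$
where the equality uses $d^2-\theta^2=(1-\theta)^2(1+\theta^2)$.

For the last inequality in (7), put $q=\theta(1-\theta)\le1/4$. Then $d^{-2}-1=q(2-q)/(1-q)^2\le28q/9$, and so
$$\frac{1+s}{1+\theta^2}-1=\frac{\theta^2(d^{-2}-1)}{1+\theta^2}\le\frac{28}{9}\cdot\frac{\theta^2(1-\theta)}{2}\le\frac{56}{243}<\frac14 .$$
The asymptotic statements follow from (7), since $\theta^2=s+O(s^{3/2})$ as $s\to0$, and $\theta\to1$ as $s\to1$. $\square$

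We have not determined $F$ exactly on $(0,1)$. We suspect that it equals $(1-s)/(1+\theta^2)$.

Now suppose only that $\mu Q=\mu$. Define $\gamma$ as the infimum of $\langle h,(I-Q)h\rangle_\mu$ on the unit sphere of $L^2_0(\mu)$. The general MH chain of Tierney (1998) has as its flow of accepted moves the minimum $J$ of the two measures $\pi(dx)Q(x,dy)$ and $\pi(dy)Q(y,dx)$. Its probability of rejection is given by $J(dx,\mathcal S)=(1-r(x))\pi(dx)$. The next proposition shows that reversibility is worth exactly a factor $2$ in the threshold.

**Proposition 3.1.** *If $\mu Q=\mu$ and $r^*<\gamma/2$, then $\operatorname{gap}(K)\ge\gamma/2-r^*$. There are proposals with $\mu Q=\mu$ for which $r^*=\gamma/2>0$ and $\operatorname{gap}(K)=0$.*

*Proof.* Let $\nu'$ be the transpose of $\nu$. Comparing densities with respect to $\nu+\nu'$, and bounding a minimum by a geometric mean, we get
$$J\le\tfrac12\sqrt{w(x)w(y)}\,(\nu+\nu').$$
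Let $f\in L^2(\pi)$ be nonnegative with $\mu(f>0)\le1/2$, and put $h=\sqrt w\,f$. Then $\operatorname{Var}_\mu(h)\ge\mu(h^2)/2$, so
$$\mathcal E(f)=\pi\big((1-r)f^2\big)-\iint f(x)f(y)\,dJ\ \ge\ \langle h,(I-Q)h\rangle_\mu-r^*\mu(h^2)\ \ge\ (\gamma/2-r^*)\,\pi(f^2).$$
For general $f$ we split at a $\mu$-median $m$, as in the proof of Cheeger's inequality:
$$\mathcal E(f)\ge\mathcal E((f-m)_+)+\mathcal E((f-m)_-)\ge(\gamma/2-r^*)\operatorname{Var}_\pi(f).$$

For the example, let $\pi=\mu$ be uniform on $\mathbb Z/4\mathbb Z$, and let $0<p\le2/3$. Set $Q(i,i+1)=p$, $Q(i,i+2)=p/2$ and $Q(i,i)=1-3p/2$. Each nonconstant Fourier mode gives an eigenvalue of $I-Q$ with real part $2p$, so $\gamma=2p$. The moves $i\to i+1$ are always rejected and all others are accepted. Thus $r=p$, and the chain preserves parity. $\square$

## 4 Barker's rule and proposals with small steps.

### 4.1 A sharp inequality for Barker's rule.

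Barker (1965) accepts a move with probability $w(y)/(w(x)+w(y))$. Let $K_B$ be the resulting operator and $\mathcal E_B$ its Dirichlet form. Its probability of rejection is $(1+b)/2$, where
$$b(x)=\int\frac{w(x)-w(y)}{w(x)+w(y)}\,Q(x,dy).$$
We always have $b\le r$. The function $b$ can be much smaller than $r$, because moves up and down in $w$ cancel.

**Theorem 4.1.** *Let $Q$ be $\mu$-reversible. If $\langle h,(I-Q-M_b)h\rangle_\mu\ge\kappa\,\mu(h^2)$ for all $h\in L^2_0(\mu)$, then $\operatorname{gap}(K)\ge\operatorname{gap}(K_B)\ge\kappa/2$. In particular,*
$$\operatorname{gap}(K_B)\ \ge\ \tfrac12\big(\gamma-\operatorname{ess\,sup}b\big).\tag{8}$$

*Proof.* Barker's rule accepts each move less often than Algorithm 2.1, so $\operatorname{gap}(K)\ge\operatorname{gap}(K_B)$. Write $\mathcal D_B(h)=\langle h,(I-Q-M_b)h\rangle_\mu$. The bilinear Dirichlet form is
$$\mathcal E_B(f,f')=\tfrac12\mu\big((1-b)wff'\big)-\iint\frac{w(x)w(y)}{w(x)+w(y)}f(x)f'(y)\,\nu(dx,dy).\tag{9}$$
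Let $g=\operatorname{gap}(K_B)$, and suppose that $2g<\kappa$.

The fraction in (9) equals $\int_0^\infty e^{-t/w(x)}e^{-t/w(y)}dt$. Therefore
$$\mathcal E_B(f)=\int_0^\infty\mathcal D_B(e^{-t/w}f)\,dt.$$
Choose $g'\in(2g,\kappa)$. As before, (6) holds for $\mathcal D_B$ with some finite $C$, and integrating it gives
$$\mathcal E_B(f)\ \ge\ \frac{g'}2\,\pi(f^2)-C\iint\frac{f(x)f(y)}{w(x)+w(y)}\,\pi(dx)\pi(dy).$$
The last kernel is smaller than that of $U_\mu$, so it is Hilbert-Schmidt. By Lemma 2.3, the nonnegative form $\mathcal T=\mathcal E_B-g\operatorname{Var}_\pi$ vanishes at a nonconstant $f$. The Cauchy-Schwarz inequality then gives $\mathcal T(f,\cdot)=0$.

Put $p=w/(1+w)$, and add a constant to $f$ so that $h=pf$ has $\mu(h)=0$. Then $h\ne0$, and $h\in L^2(\mu)$ because $p^2\le w$. We have $w(1-p)=p$ and
$$p(x)(1-p(y))+p(y)(1-p(x))=p(x)p(y)\,\frac{w(x)+w(y)}{w(x)w(y)}.$$
These identities, (9) and the symmetry of $\nu$ give
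$$2\mathcal E_B\big(pf,(1-p)f\big)=\mathcal D_B(h),\qquad \operatorname{Cov}_\pi\big(pf,(1-p)f\big)=\mu(h^2)-\pi(h)\mu(h)=\mu(h^2).$$
Consequently
$$\mathcal D_B(h)-2g\,\mu(h^2)=2\mathcal T\big(pf,f-pf\big)=-2\mathcal T(pf)\le0.$$
This gives $\kappa\le2g$, a contradiction. $\square$

Inequality (8) is an equality when $\pi=\mu$, and Example 4.3 gives a nontrivial case of equality.

**Corollary 4.1.** *Let $Q$ be $\mu$-reversible and $V=-\log w$. Suppose that $|V(y)-V(x)|\le L$ for $\nu$-almost all $(x,y)$. Then*
$$\operatorname{gap}(K)\ \ge\ \frac12\Big(\gamma-\min\Big\{\tanh\frac L2,\ \ \frac12\operatorname{ess\,sup}(QV-V)+\frac{L^3}{24}\Big\}\Big).$$

*Proof.* We have $b(x)=\int\tanh\{(V(y)-V(x))/2\}\,Q(x,dy)$. Use the monotonicity of $\tanh$ and the inequality $\tanh u\le u+|u|^3/3$. $\square$

For a diffusive proposal with step length $\ell$ and a smooth $V$, the gap $\gamma$ is typically of order $\ell^2$, while $r^*$ is of order $\ell$. Theorem 2.2 then does not apply for small $\ell$. The corollary can still apply, because $QV-V$ is of order $\ell^2$ and $L^3$ is of order $\ell^3$.

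### 4.2 Examples.

**Example 4.1 (an unbounded weight).** Let $\mu$ be a centered Gaussian measure on a separable Hilbert space, not reduced to a point, and let $w(x)\propto(1+\|x\|)^{1/2}$. Propose $Y=\rho x+\sqrt{1-\rho^2}\,\xi$ with $\xi\sim\mu$ and $0\le\rho<1$, so that $\gamma=1-\rho$. By the symmetry of $\xi$, we have $\|Y\|\ge\rho\|x\|$ with probability at least $1/2$. Hence $1-r\ge\sqrt\rho/2$.

For $\rho=1/16$, Theorem 2.2 gives $\operatorname{gap}(K)\ge1/32$ in every dimension. Since $w$ is unbounded, the IMH chain ($\rho=0$) has no gap, and Theorems 1 and 2 of Kim & Rao (2026) do not apply.

**Example 4.2 (expanders).** Let $Q$ be the simple random walk on a regular graph with $n$ vertices and gap $\gamma$. Let $\log\pi$ be any function that is $L$-Lipschitz for the graph distance, with $\tanh(L/2)<\gamma$. By Corollary 4.1, the Metropolis walk has gap at least $\{\gamma-\tanh(L/2)\}/2$, whatever $n$. For bounded degree, $\max\pi/\min\pi$ can be as large as a power of $n$, and the Holley-Stroock bound loses that factor.

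**Example 4.3 (Glauber dynamics).** Let $\mu$ be uniform on $\{-1,1\}^n$, and let $Q$ flip a uniformly chosen coordinate, so that $\gamma=2/n$. Then $K_B$ is the Glauber dynamics for $\pi$. Write $x^i$ for $x$ with coordinate $i$ flipped, and put
$$B(x)=nb(x)=\sum_{i=1}^n\frac{\pi(x)-\pi(x^i)}{\pi(x)+\pi(x^i)}.$$
For every positive $\pi$, (8) gives
$$\operatorname{gap}(K_B)\ge\frac{2-\max B}{2n}.$$
For $\pi\propto e^{\beta x_1x_2}$ with $\beta\ge0$, the right side is $(1-\tanh\beta)/n$, and the eigenfunction $x_1+x_2$ shows that equality holds.

The maximum can be replaced by an exponential moment under the uniform measure, in the manner of the perturbation results of Aida & Shigekawa (1994) for diffusions. The logarithmic Sobolev inequality of Gross (1975) reads $\operatorname{Ent}_\mu(h^2)\le n\langle h,(I-Q)h\rangle_\mu$. The variational formula for entropy gives $\mu(2Bh^2)\le\operatorname{Ent}_\mu(h^2)+\mu(h^2)\log\mu(e^{2B})$. So Theorem 4.1 applies with $\kappa=\{2-\log\mu(e^{2B})\}/(2n)$, and
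$$\operatorname{gap}(K_B)\ \ge\ \frac{2-\log\mu(e^{2B})}{4n}.$$
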